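# N-OF-1 SURROGACY WITHOUT INVERTIBILITY: IDENTIFYING AND CERTIFYING INDIVIDUAL-LEVEL REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A surrogate map turns short-term measurements into a ranking of treatments for one person. Its individual-level regret is the long-term loss from following that ranking. This regret is known to be identifiable when responses are free of noise and a single response reveals the subject's latent type. Whether it can be evaluated without this invertibility assumption was left open. We give two answers. First, we replace invertibility by a strictly weaker completeness condition and prove that it is sufficient and, in the worst case, necessary. The result allows noisy responses, latent types of higher dimension than the surrogate, and unknown selection into the N-of-1 cohort. It needs three exposures per subject, and two do not suffice. Second, when both studies sample the same population, we compare maps without assuming either invertibility or completeness. Four exposures yield an observable bound on the evaluation error, and hence confidence intervals that are valid for arbitrary latent types and shrink to a point under completeness. With three exposures this is impossible. For finitely many response profiles, $n$ subjects and $L$ exposures each, the expected length is of order at most $n^{-1/2}+n^{-1/4}L^{-1/2}$, and this rate cannot be improved.

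## 1 INTRODUCTION

In an N-of-1 trial, one person tries several treatments in order to choose among them. If the outcome that matters arrives only years later, the choice has to rest on short-term measurements. A rule for making this choice cannot be checked against the person's own outcomes. It has to be evaluated by linking the trial to a population study, in which each participant is treated once and then followed for a long time.

Classical surrogacy criteria concern average effects (Prentice, 1989; Buyse et al., 2000; Athey et al., 2026). Anonymous (2027) introduced an individual-level criterion, the regret of the ranking that a surrogate map induces within a subject. Their Theorem 1 identifies this regret by imputing outcomes from a population regression. Besides support inclusion, it requires that the latent variable driving the response is constant within a subject (*stability*) and can be recovered from the covariates, the treatment and one response (*invertibility*). They ask whether regret can be evaluated robustly when invertibility is absent.

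These conditions exclude measurement noise. They also imply that a subject's covariates and response to one treatment determine the responses to all others. When they fail, the imputation can reverse the ranking for almost every subject (Example 2). The obstacle is that the two studies never overlap: repeated measurements come without outcomes, and outcomes come with one measurement.

Our contributions are as follows. In Section 2, we set up a model in which responses may fluctuate within a subject. In Section 3.1, we characterize the response mechanisms that guarantee identification of regret (Theorem 1). This contains the earlier theorem, read almost everywhere, as a special case. In Section 3.2, we bound the error in comparing maps by a quantity that can be computed from the data, whatever the latent type (Theorem 2). In Section 3.3, we turn the bound into finite-sample confidence intervals and prove matching lower bounds (Theorem 3). Appendix A.1 credits the tools we use and compares the results with earlier work.

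## 2 SETTING

### 2.1 DATA-GENERATING PROCESS

All spaces are standard Borel and all functions are measurable. Each subject has an unobserved type $T$, which determines the observed covariates $X$. One exposure produces a *record* $O=(A,X,S)$, where

$$A\sim\pi_0(\cdot\mid X),\qquad S\sim Q(\cdot\mid A,T).$$

In the N-of-1 cohort, $T\sim\Pi$, the records of a subject are i.i.d. given $T$, and no outcome is seen. In the population study, $T\sim\Pi^{\rm obs}$, and we see one record together with an outcome $Y\sim F(\cdot\mid T,O)$. The type space and $\Pi,\Pi^{\rm obs},Q,F$ are unknown.

In the notation of Anonymous (2027), subject $j$ has type $T^j=(X^j,\mathbb P_U^j)$, and their stability condition says that $\mathbb P^j_U$ is a point mass.

We write $\mathsf P_L$ for the pair consisting of the population law of $(O,Y)$ and the cohort law of $L$ records from one subject. Expectations without a superscript refer to the cohort. For a measure $\theta$, we write $\theta(\varphi)=\int\varphi\,d\theta$.

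### 2.2 SURROGATE MAPS AND THEIR REGRET

For a subject $j$ and a surrogate map $f(s,x)$, put

$$\mu^j(a)=\iint y\,F\big(dy\mid T^j,(a,X^j,s)\big)\,Q(ds\mid a,T^j),\qquad v_f^j(a)=\int f(s,X^j)\,Q(ds\mid a,T^j).$$

We assume that these integrals converge absolutely, and we drop $j$ for a random subject.

**Definition 1** (Individual-level regret; Anonymous, 2027). *The regret of $f$ for subject $j$ on a pair $\mathcal B=\{a,a'\}$ is*

$$r^j(f;\mathcal B)=\max_{b\in\mathcal B}\mu^j(b)-\min\Big\{\mu^j(b):b\in\operatorname*{argmax}_{\mathcal B}v^j_f\Big\}.$$

The average regret is $R(f)=\mathbb E\,r(f;\{A,A'\})$. Here, given $T$, the pair $(A,A')$ is drawn from a specified law $\rho(\cdot\mid X)$ with the same null sets as $\pi_0(\cdot\mid X)^{\otimes2}$ restricted to $\{a\ne a'\}$. For finitely many treatments, the uniform law gives the original average over pairs.

## 3 EVALUATION OF SURROGATE MAPS WITHOUT INVERTIBILITY

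### 3.1 RESPONSE PROFILES AND IDENTIFIABILITY

How informative a record must be depends on what the outcome may depend on. The analyst expresses this through two choices. The first is a partition of the treatments into blocks $\mathcal A_1,\dots,\mathcal A_K$ with $\pi_0(\mathcal A_k\mid x)>0$. The second is a statistic $C=c(O)$ from which the block of $A$ can be read.

**Assumption 1** (Outcome structure). *For each $k$ there is a function $T_k$ of $T$, which determines $X$, such that for treatments in $\mathcal A_k$ the kernel $Q$ depends on $T$ only through $T_k$, and $F$ depends on $(T,O)$ only through $(T_k,C)$.*

For $K=1$, $T_1=T$ and $C=O$, this is no restriction. The choice $C=A$ says that fluctuations of the surrogate are measurement noise. The choice $C=S$ says that the treatment acts through the surrogate. Several blocks allow different treatments to involve different parts of the type.

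The *profile* $\theta_k$ of a subject is the law of their record given $A\in\mathcal A_k$. It is a function of $T_k$. Let $O_k$ be a draw from $\theta_k$, and let $C_k=c(O_k)$. Write $\Pi_k$ for the cohort law of $T_k$ and $\Pi_k^{\rm obs}$ for its population law given $A\in\mathcal A_k$.

**Assumption 2** (Coverage). *For each $k$, the Lebesgue decomposition $\Pi^{\rm obs}_k=w_k\Pi_k+\Pi_k^\perp$ has $w_k>0$ $\Pi_k$-a.s., and the measure $\int\theta_k\,d\Pi_k^\perp$ is singular to the cohort law of $O_k$.*

This holds whenever $\Pi$ and $\Pi^{\rm obs}$ have the same null sets. Subjects may therefore select into the cohort on their latent type, with unknown and unbounded weights.

**Assumption 3** (Completeness). *For each $k$, if $|\eta(t,c)|\le M(t)$ with $\mathbb E M(T_k)<\infty$, and $\mathbb E[\eta(T_k,C_k)\mid O_k]=0$ a.s., then $\eta(T_k,C_k)=0$ a.s.*

Invertibility asks one record to reveal the type. Completeness only asks the distribution of records to distinguish different mixtures.

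For the converse we exclude a degenerate case. Let $\Lambda_{t,a}$ be the law of $C$ given $T=t$ and $A=a$. Treatments are *relevant* if, for $\Pi$-almost every $t$, there is no set on which $\Lambda_{t,a}$ restricts to one and the same nonzero measure for $\pi_0$-almost every $a$. This is automatic if $K\ge2$ or if $C$ determines $A$.

In part (i) below, a quantity is *determined by* $\mathsf P_L$ if it is shared by all models that have this $\mathsf P_L$ and satisfy Assumptions 1–3 for the chosen blocks and statistic.

**Theorem 1** (Identifiability of individual-level regret).

*(i) Sufficiency. Under Assumptions 1–3, $\mathsf P_3$ determines functions $\tilde\mu_k$ such that*

$$\mu^j(a)=\tilde\mu_k(a,\theta^j_k)\tag{1}$$

*for $\Pi$-almost every subject $j$ and $\pi_0$-almost every $a\in\mathcal A_k$. Thus a subject's regret is identified from $\mathsf P_3$ and the subject's own response laws. Moreover, $\mathsf P_3$ alone determines $R(f)$ for every surrogate map $f$.*

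*(ii) Necessity. Fix $\Pi,\pi_0,Q$ and the structure in Assumption 1, with relevant treatments. Suppose that Assumption 3 fails. Then there are a law $\Pi^{\rm obs}$, a number $\delta>0$ and two binary outcome kernels that satisfy Assumptions 1 and 2 and give the same $\mathsf P_L$ for every $L$. Under the first kernel, $R(f)=0$ for every $f$. Under the second, $R(f)+R(-f)\ge\delta$ for every $f$.*

*(iii) Number of exposures. Under Assumptions 1–3, $\mathsf P_2$ need not determine $R(f)$.*

The proof is in Appendix A.4.1. The first example recovers the earlier theorem, and the other three lie outside it.

**Example 1** (Invertible responses). Take $K=1$, $T_1=T$ and $C=O$. Completeness holds if $T$ is a function of $O$. The converse follows by taking $\eta=\mathbb 1_B(T)-\mathbb P(T\in B\mid O)$.

Under stability and invertibility, $T=(X,U)$ is the same function of $O$ in both studies. Coverage then says that the cohort law of $O$ is absolutely continuous with respect to its population law. This is support inclusion in the form needed to evaluate a regression function that is defined only up to null sets. Since $F$ is now the population law of $Y$ given $O$, (1) becomes the pseudo-outcome $\mathbb E^{\rm obs}[Y\mid A=a,X=X^j,S=S^j(a)]$ of Anonymous (2027).

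**Example 2** (Random effects measured with noise). Let the treatment set be finite, with singleton blocks and $C=A$. Let $T_a=(X,U_a)$, where the vectors $U_a\in\mathbb R^d$ have any joint law, and let $S(a)=U_a+\epsilon_a$. The noise is redrawn at each exposure from an unknown law whose characteristic function has no zeros. Convolution with this law is injective on finite signed measures. Applying this fact given $X$ proves completeness.

For instance, let $U\sim N(0,1)$, $U_a=aU$ for $a\in\{1,2\}$, and $Y=U_A$, with centered Gaussian noise of variances $1$ and $28$. The population regressions are $s/2$ and $s/8$. Even after averaging over infinitely many exposures, the pseudo-outcomes are $(U/2,\,U/4)$, whereas the true means are $(U,\,2U)$. Imputation reverses the ranking whenever $U\neq0$, while (1) remains exact.

**Example 3** (Full mediation without noise). Let $A$ and $T=U$ each take three values with positive probability, and let $S=\mathbb 1\{A=U\}$. Take $K=1$ and $C=S$. Stability holds, but no treatment has an invertible response. The equation $\mathbb E[\eta\mid O]=0$ reads $\eta(a,1)=0$ and $\sum_{u\ne a}\Pi(u)\eta(u,0)=0$ for each $a$. These equations force $\eta=0$.

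**Example 4** (One biomarker, a type of any dimension). Let $T=U$ be bounded in $\mathbb R^l$, let $A$ have a Lebesgue density on $\mathbb R^l$, and let $S=A^\top U+\epsilon$ with standard normal noise. Take $K=1$ and $C=S$, so that $Y$ may depend arbitrarily on $U$ and on the noisy $S$.

Let $\phi$ be the normal density. If $\mathbb E[\eta\mid O]=0$, then for almost every $s$ the analytic function $a\mapsto\int\eta(u,s)\phi(s-a^\top u)\,\Pi(du)$ vanishes on a set of positive measure, and hence everywhere. Its derivatives at $0$ are $\pm\phi^{(|\gamma|)}(s)\int u^\gamma\eta(u,s)\,\Pi(du)$. The derivatives of $\phi$ have countably many zeros in total. So for almost every $s$, the compactly supported measure $\eta(\cdot,s)\Pi$ has vanishing moments and is zero.

### 3.2 CERTIFIED COMPARISON OF SURROGATE MAPS

Theorem 1 still makes an assumption about an unobserved variable. We now remove that assumption from the error guarantee.

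For the rest of Section 3, the treatment set is finite, $\rho$ is uniform, $\pi_0$ is known and bounded away from zero, $Y\in[0,1]$, $f$ is bounded, and $\Pi^{\rm obs}=\Pi$. Assumptions 1 and 3 are not imposed. Put $O_a=(a,X,S(a))$, let $\theta_a$ be its law given $T$, and let $\theta=(\theta_a)_a$. Let $m_a$ be the mean of $F(\cdot\mid T,O_a)$. We denote by $\mathcal M_\tau$ the class of all such models with

$$\mathbb E\big(m_a-\mu(a)\big)^2\le\tau^2\quad\text{for every }a.$$

The value $\tau=0$ corresponds to pure measurement noise, and $\tau=1/2$ imposes nothing. The type and the response kernel are unrestricted in every $\mathcal M_\tau$.

Our target is the *gain* $G(f)=R_{\rm rand}-R(f)$, where $R_{\rm rand}$ is the regret of choosing by a fair coin. Gains determine every comparison of maps, because $R(f)-R(g)=G(g)-G(f)$. The common offset $R_{\rm rand}$ is not identifiable in $\mathcal M_\tau$ (Appendix A.3).

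The idea is to reproduce the decision of $f$ as the within-subject mean of a function of one record, and then to verify this from repeated exposures. Write $v_{ab}=v_f(a)-v_f(b)$ and $\varphi^{[a]}(O)=\mathbb 1\{A=a\}\varphi(O)/\pi_0(a\mid X)$. Let $\operatorname{avg}$ denote the average over ordered pairs $a\ne b$.

**Definition 2** (Witness). *A witness $\omega$ consists of a number $\kappa>0$ and bounded functions $\varphi_{ab},\psi_{ab}$ of a record. With $z_{ab}=\theta_a(\varphi_{ab})$ and $y_{ab}=\theta_a(\psi_{ab})$, set*

$$\begin{aligned}
\tilde G(\omega)&=\operatorname{avg}\ \mathbb E^{\rm obs}\big[(Y-\tfrac12)\,\varphi_{ab}^{[a]}(O)\big],\\
D(\omega)&=\operatorname{avg}\ \mathbb E\big[(z_{ab}^2-1)^2+9(1+y_{ab}^2-\kappa z_{ab}v_{ab})^2\big],\\
V(\omega)&=\operatorname{avg}\ \mathbb E\big[\theta_a(\varphi_{ab}^2)-z_{ab}^2\big].
\end{aligned}$$

The first square in $D$ forces $z_{ab}$ to be near $\pm1$. The second forces it to have the sign of $v_{ab}$. We have $\theta_a(\varphi)=\mathbb E[\varphi^{[a]}(O)\mid T]$, and a product of at most four such means is estimated without bias from distinct exposures. Hence $\tilde G$, $D$ and $V$ are explicit functionals of $\mathsf P_4$.

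We call a model *profile-complete* if, for every $a$, each integrable $\eta(\theta)$ with $\mathbb E[\eta(\theta)\mid O_a]=0$ vanishes a.s. Subjects with the same profile may still have very different outcomes.

**Theorem 2** (An observable error bound).

*(i) For every model in $\mathcal M_\tau$ and every witness,*

$$|G(f)-\tilde G(\omega)|\le\tfrac12\sqrt{D(\omega)}+\tau\sqrt{V(\omega)}.\tag{2}$$

*(ii) Suppose that $f$ has no ties, meaning $\mathbb P(v_{ab}=0)=0$ for $a\ne b$. Suppose also that either $\tau=0$ and the model is profile-complete, or $\theta$ is a function of $O_a$ for every $a$. Then the infimum of the right side of (2) over witnesses is zero. In particular, all models in $\mathcal M_\tau$ with the same $\mathsf P_4$ have the same gain.*

The proof is in Appendix A.4.2. The second alternative in (ii) holds under invertibility. Thus (2) with $\tau=1/2$ is valid whether or not invertibility holds, and it pins down the gain when invertibility does hold.

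### 3.3 FINITE-SAMPLE GUARANTEES

Suppose that we observe $n$ population participants and, independently, $n$ cohort subjects with $L$ exposures each. Fix $\alpha\in(0,1/2)$. An interval is *honest* if it contains $G(f)$ with probability at least $1-\alpha$ under every model in $\mathcal M_\tau$. Appendix A.2 constructs an interval $I$ from the data and $f,\pi_0,\tau,\alpha$ alone.

**Theorem 3** (Honest intervals and their optimal length).

*(i) For all $n\ge1$ and $L\ge4$, the interval $I$ is honest.*

*(ii) Under the conditions of Theorem 2(ii), its length $|I|$ tends to zero in probability as $n\to\infty$, already for $L=4$.*

*(iii) Let $\tau=0$. At every profile-complete model with finitely many profiles and no ties, there is a constant $c_1$ such that*

$$\mathbb E|I|\le c_1\big(n^{-1/2}+n^{-1/4}L^{-1/2}\big)\qquad\text{for all }n\ge1,\ L\ge4.$$

*(iv) There are a model and a map as in (iii), and a constant $c_0>0$, such that every honest interval $J$ satisfies $\mathbb E|J|\ge c_0(n^{-1/2}+n^{-1/4}L^{-1/2})$ at that model. If $L\le3$, then $\mathbb E|J|\ge(1-2\alpha)/40$ for every $n$.*

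The proof is in Appendix A.4.3. Four exposures are therefore exactly what honest and consistent evaluation requires. Of order $\sqrt n$ exposures are needed to guarantee the parametric rate in (iii).

## 4 DISCUSSION

Invertibility is the form that completeness takes when the outcome may depend on the whole record. Once some part of the record is known not to act on the outcome, much less can suffice. For comparing maps, four exposures allow the data to certify the evaluation without a completeness assumption.

The results have limits. We assume that exposures are conditionally independent, which excludes carryover. Necessity in Theorem 1 is a worst-case statement over outcome mechanisms and population laws, so a particular map may have identifiable regret without completeness. Theorems 2 and 3 require a common population and known assignment probabilities, and their intervals need not shrink in every case covered by Theorem 1. For infinitely many profiles we prove consistency but no rate.

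## A APPENDIX

### A.1 RELATED WORK

**Individual-level surrogacy.** The two-study design, the regret and the random reference rule are due to Anonymous (2027). They also note that refining the outcome labels changes regret by an offset that does not depend on the map. They examine failures of invertibility by simulation.

**Repeated measurements.** Identification from three measurements is a classical theme (Hu & Schennach, 2008; Allman et al., 2009). Vandermeulen & Scott (2019) show that a finite mixture with linearly independent components is identified by three replicates, and is determined among all finite mixtures by four. Newman (2026) studies when finitely many moment measures determine a general mixing law, under conditions that include completeness. Lemma 1 below belongs to this line of work, and we claim no novelty for it. The thresholds three and four, and the moment-matching examples behind them, have the same origin. Our results concern regret, which also involves an outcome that is never observed together with the replicates.

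**Proxies and data combination.** Completeness is a standard identifying condition (Newey & Powell, 2003; Miao et al., 2018). Deaner (2023) recovers a latent distribution up to relabeling and then solves a linear equation for the outcome law. Our proof of Theorem 1(i) follows this two-step plan. His results assume bounded densities and observe the outcome together with the proxies. Imbens et al. (2025) identify average long-term effects from a sequence of short-term outcomes, and Kawato (2026) bounds such effects by optimal transport. Tsai et al. (2024) treat shifts in a latent distribution, and use variation across domains much as Examples 3 and 4 use variation across treatments.

**Inference without completeness.** Completeness cannot be tested nontrivially in standard instrumental-variable models (Canay et al., 2013). Our interval avoids such a test by bounding the error for one functional. The Cauchy–Schwarz step resembles the bias bound of Chernozhukov et al. (2021), where the size of the weighting error is a sensitivity parameter. Eckles et al. (2020) bound a related latent imbalance using a known noise law. Here the noise law is unknown, and the weighting error is bounded from data. Certificates built from squares come from the theory of moment problems (Curto & Fialkow, 1996; Lasserre, 2001). The lower bound uses the two-point argument of Low (1997) and the splitting of mixture components behind the $n^{-1/4}$ rate of Chen (1995).

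### A.2 CONSTRUCTION OF THE CONFIDENCE INTERVAL

Fix successively finer finite partitions $\mathcal E_1,\mathcal E_2,\dots$ of the record space that generate its $\sigma$-field. A witness has *level* $r$ if its functions are constant on the cells of $\mathcal E_r$.

At level $r$, let $\Phi(O)\in\mathbb R^d$ list the functions $1$, $f^{[a]}$ and $\mathbb 1_E^{[a]}$, for all $a$ and all $E\in\mathcal E_r$. Rescale it by a constant so that $\|\Phi\|\le1$. Put $x=\mathbb E[\Phi(O)\mid T]$ and

$$\nu=\mathbb E^{\rm obs}[(Y-\tfrac12)\Phi(O)],\qquad\Sigma=\mathbb E[x\otimes x],\qquad H=\mathbb E[(x\otimes x)(x\otimes x)^\top].$$

For a witness of level $r$, each of $1$, $z_{ab}$, $y_{ab}$, $v_{ab}$ and $\theta_a(\varphi_{ab}^2)$ is a known linear function of $x$. Therefore

$$\tilde G(\omega)=g_\omega^\top\nu,\qquad V(\omega)=q_\omega^\top\Sigma,\qquad D(\omega)=\operatorname{tr}(N_\omega H)$$

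for known vectors $g_\omega,q_\omega$ and a known matrix $N_\omega$. We have $N_\omega\succeq0$, because the integrand of $D$ is a sum of squares of linear functions of $x\otimes x$.

Let $\hat\nu$ be the sample mean corresponding to $\nu$. Let $\hat\Sigma$ and $\hat H$ be the averages of

$$\Phi(O_{i_1})\otimes\Phi(O_{i_2})\qquad\text{and}\qquad\big(\Phi(O_{i_1})\otimes\Phi(O_{i_2})\big)\big(\Phi(O_{i_3})\otimes\Phi(O_{i_4})\big)^\top$$

over subjects and over ordered tuples of distinct exposures. All three estimators are unbiased, and $\hat H$ is symmetric. Set

$$\beta=\frac{\alpha2^{-r}}3,\qquad\lambda=\frac{16d^4}{n\beta}+\frac{28d^2}{L\sqrt{n\beta}}.$$

Let $I_{r,\omega}$ be the closed interval with center $g_\omega^\top\hat\nu$ and radius

$$\frac{\|g_\omega\|}{\sqrt{n\beta}}+\frac12\Big[\operatorname{tr}N_\omega(2\hat H+\lambda\,\mathrm{Id})\Big]_+^{1/2}+\tau\Big[q_\omega^\top\hat\Sigma+\frac{\|q_\omega\|}{\sqrt{n\beta}}\Big]_+^{1/2}.\tag{3}$$

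We define $I=\bigcap_{r,\omega}I_{r,\omega}$. By continuity, witnesses with rational values give the same intersection, so $I$ is measurable. Searching only some of the witnesses gives a larger interval, which retains the coverage of $I$.

### A.3 A FAMILY OF BINARY MODELS

Let $A$ be uniform on $\{0,1\}$, with no covariates, and let the type be $(p,m)\in[0,1]^2$ with the same law in both studies. Given the type, draw independently

$$S(1)\sim\mathrm{Ber}(p),\quad S(0)\sim\mathrm{Ber}(1-p),\quad Y(1)\sim\mathrm{Ber}(m),\quad Y(0)\sim\mathrm{Ber}(\tfrac12).$$

Every such model lies in $\mathcal M_0$. The population law depends only on $\mathbb Ep$, $\mathbb Em$ and $\mathbb E[pm]$. The law of $L$ records depends only on the first $L$ moments of $p$. For $f(s)=s$, Definition 1 gives

$$G(f)=\tfrac12\,\mathbb E\big[(m-\tfrac12)\operatorname{sgn}(2p-1)\big]\tag{4}$$

whenever $p\ne1/2$ a.s.

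The *base model* has $m=p=p_0$, where $p_0$ is uniform on $\{1/4,3/4\}$. It has no ties, and it is profile-complete because two distinct Bernoulli laws are linearly independent. It has $G(f)=R_{\rm rand}=1/8$.

Replacing $m$ by a $\mathrm{Ber}(p_0)$ variable that is fixed within each subject changes no $\mathsf P_L$, but raises $R_{\rm rand}$ to $1/4$. This is why Section 3.2 targets the gain.

### A.4 DEFERRED PROOFS

#### A.4.1 PROOF OF THEOREM 1

Call a function of a probability measure *linear* if it has the form $\theta\mapsto\theta(\varphi)$ with $\varphi$ bounded.

**Lemma 1.** *Let $\Xi,\Xi'$ be laws of random probability measures. Suppose that linear functions are dense in both $L^2(\Xi)$ and $L^2(\Xi')$, and that $\int\theta^{\otimes3}d\Xi=\int\theta^{\otimes3}d\Xi'$. Then $\Xi=\Xi'$.*

*Proof.* Second moments agree, so the identity on linear functions extends to a unitary map $W:L^2(\Xi)\to L^2(\Xi')$. For linear $x,y,z$,

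$$\langle W(xy),z\rangle_{\Xi'}=\langle xy,z\rangle_\Xi=\langle xy,z\rangle_{\Xi'}.$$

Hence $W(xy)=x\,Wy$. Since $x$ is bounded, this extends by density to every $y\in L^2(\Xi)$. By induction, $W$ fixes every product of linear functions. As $W1=1$, these products have the same integral under both laws. Any finite list of linear functions is a bounded vector, so it has the same distribution under both laws. Linear functions generate the $\sigma$-field, which proves the claim. □

*Part (i).* Consider two models that satisfy the assumptions and have the same $\mathsf P_3$. We mark the second by primes. Their assignment laws agree for cohort-almost every $x$.

**Step 1: The profile determines the type.** Suppose that $\eta(T_k)\in L^2$ is orthogonal to every $\theta_k(\varphi)$. Then $\mathbb E[\eta(T_k)\varphi(O_k)]=0$ for all bounded $\varphi$, so $\eta=0$ by Assumption 3. Thus linear functions of $\theta_k$ are dense in $L^2(\Pi_k)$. Every indicator of $T_k$ is therefore a.s. a function of $\theta_k$. Since the type space is standard Borel, $T_k=t_k(\theta_k)$ a.s. for some measurable $t_k$. The same holds in the second model.

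**Step 2: The laws of single profiles and of pairs agree.** Let $O^{(i)}$ be the $i$-th record of a subject and $A^{(i)}$ its treatment. Conditional independence gives

$$\mathbb E\prod_{i=1}^3\theta_{k_i}(\varphi_i)=\mathbb E\prod_{i=1}^3\frac{\mathbb 1\{A^{(i)}\in\mathcal A_{k_i}\}\,\varphi_i(O^{(i)})}{\pi_0(\mathcal A_{k_i}\mid X)}.\tag{5}$$

Taking $k_1=k_2=k_3=k$ and applying Lemma 1 shows that $\theta_k$ has the same law $\Xi_k$ in both models. Hence $(\theta_k,O_k)$ has the common law $\Xi_k(d\theta)\,\theta(do)$.

By (5), $\mathbb E[g(\theta_k)h(\theta_l)]$ agrees in the two models for linear $g$ and $h$. Density and Cauchy–Schwarz extend this to all $g\in L^2(\Xi_k)$ and $h\in L^2(\Xi_l)$. So the law of each pair $(\theta_k,\theta_l)$ is common too.

**Step 3: The outcome kernels agree.** Write $F_k(\cdot\mid T_k,C)$ for the outcome kernel on block $k$. For a Borel set $B$, put

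$$g_B(\theta,c)=w_k(t_k(\theta))\,F_k(B\mid t_k(\theta),c).$$

By Assumptions 1 and 2,

$$\mathbb P^{\rm obs}(Y\in B,\ O\in E\mid A\in\mathcal A_k)=\mathbb E\big[g_B(\theta_k,C_k)\mathbb 1_E(O_k)\big]+\sigma_B(E),$$

where the measure $\sigma_B\le\int\theta_k\,d\Pi_k^\perp$ is singular to the law of $O_k$. The left side and the law of $(\theta_k,O_k)$ are common to both models. Uniqueness of the Lebesgue decomposition therefore gives

$$\mathbb E[(g_B-g'_B)(\theta_k,C_k)\mid O_k]=0.$$

In the first model, this difference is a function of $(T_k,C_k)$. It is dominated by $w_k(t_k(\theta_k))+w'_k(t'_k(\theta_k))$, which is integrable because $\Xi_k$ is common. Assumption 3 yields $g_B=g_B'$ a.s.

The choice $B=\mathbb R$ shows that the two weights agree, and they are positive by Assumption 2. Dividing by them and taking $B=(-\infty,y]$ for rational $y$ shows that the outcome kernels agree a.s. as functions of $(\theta_k,C_k)$.

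**Step 4: The regrets agree.** Under $\Xi_k(d\theta)\theta(do)$, take a regular conditional law of the record given the profile and the treatment. Define $\tilde\mu_k(a,\theta)$ by integrating the mean of the common outcome kernel against this law. Since $T_k$ and $\theta_k$ determine each other a.s., this proves (1) in both models. Integrating $f$ instead expresses $v_f(a)$ as a common function of $(a,\theta_k)$.

The marginals of $\rho$ are absolutely continuous with respect to $\pi_0$. Hence, on the event $\{A\in\mathcal A_k,\,A'\in\mathcal A_l\}$, the pair regret is a.s. a common function of $(\theta_k,\theta_l,A,A')$. The law of this vector is common by Step 2, since $X$ is a function of $\theta_k$. Summing over $k$ and $l$ gives $R(f)=R'(f)$.

*Part (ii).* Let $\eta$ violate Assumption 3 on block $k$, with an integrable envelope $M\ge1$. Set $\eta=0$ for values of $C$ from other blocks, and regard $\eta$ and $M$ as functions of the full type. For $B$ in a countable algebra generating the $\sigma$-field of $C$, put

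$$\bar\eta_B(t,a)=\int_B\eta(t,c)\,\Lambda_{t,a}(dc).$$

Suppose that, for every such $B$ and almost every $t$, the function $\bar\eta_B(t,\cdot)$ were $\pi_0$-a.e. constant. Then, for almost every $t$, the signed measures $\eta(t,\cdot)\Lambda_{t,a}$ would coincide for almost every $a$. So would the restrictions of $\Lambda_{t,a}$ to $\{\eta(t,\cdot)\ne0\}$. Relevance would force these restrictions to vanish, giving $\eta=0$ a.s., a contradiction. Hence some $B$ satisfies

$$\delta:=\mathbb E\,\frac{|\bar\eta_B(T,A)-\bar\eta_B(T,A')|}{2M(T)}>0,\qquad(A,A')\sim\rho(\cdot\mid X).$$

Let $\Pi^{\rm obs}=M\Pi/\mathbb EM$. In the first model let $Y\sim\mathrm{Ber}(1/2)$. In the second let

$$Y\sim\mathrm{Ber}\Big(\frac12+\frac{\eta(T,C)\mathbb 1_B(C)}{2M(T)}\Big).$$

Both models satisfy Assumptions 1 and 2, and their records have the same laws. Their values of $\mathbb P^{\rm obs}(Y=1,O\in E)$ differ by

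$$\frac{1}{2\mathbb EM}\,\mathbb E\big[\eta(T_k,C_k)\,\pi_0(\mathcal A_k\mid X)\,\mathbb 1_B(C_k)\,\mathbb 1_E(O_k)\big].$$

This is zero, because the last three factors are functions of $O_k$. Thus every $\mathsf P_L$ agrees.

In the first model, all regrets vanish. In the second, $\mu(a)=1/2+\bar\eta_B(T,a)/(2M(T))$. For any $f$, Definition 1 gives

$$r(f;\{a,a'\})+r(-f;\{a,a'\})\ge|\mu(a)-\mu(a')|.$$

Taking expectations gives $R(f)+R(-f)\ge\delta$.

*Part (iii).* Compare the base model of Appendix A.3 with the model in which $m=p$, where $p=0$ with probability $1/5$ and $p=5/8$ otherwise. Both satisfy Assumptions 1–3 with $K=1$ and $C=A$. In both, $p$ has mean $1/2$ and variance $1/16$, so $\mathsf P_2$ agrees. The map $s\mapsto-s$ has regret $\mathbb E|p-1/2|$, which is $1/4$ in the first model and $1/5$ in the second. □

#### A.4.2 PROOF OF THEOREM 2

**Step 1: The gain as a weighted mean.** Let $\Delta_{ab}=\mu(a)-\mu(b)$. Put $s_{ab}=\operatorname{sgn}v_{ab}$ if $v_{ab}\ne0$, and $s_{ab}=-\operatorname{sgn}\Delta_{ab}$ otherwise. The pair regret is $\frac12|\Delta_{ab}|-\frac12\Delta_{ab}s_{ab}$, and a coin has regret $\frac12|\Delta_{ab}|$. Since $s_{ba}=-s_{ab}$,

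$$G(f)=\operatorname{avg}\ \mathbb E\big[(\mu(a)-\tfrac12)s_{ab}\big].\tag{6}$$

We now fix an ordered pair and omit its subscripts.

**Step 2: A pointwise inequality.** We claim that

$$(z-s)^2\le(z^2-1)^2+9(1+y^2-\kappa zv)^2.\tag{7}$$

If $zv>0$, then $s=\operatorname{sgn}z$, so the left side is $(|z|-1)^2\le(z^2-1)^2$. If $zv\le0$, the last term in (7) is at least $9$. With $t=|z|$,

$$(z-s)^2-(z^2-1)^2\le(t+1)^2-(t^2-1)^2=(t+1)^2\,t(2-t).$$

This is at most $9$ for $t\le2$ and negative for $t>2$, which proves (7).

**Step 3: The error bound.** Both studies have the same type law, and $\mathbb E[m_a\mid T]=\mu(a)$. Hence

$$\mathbb E^{\rm obs}\big[(Y-\tfrac12)\varphi^{[a]}(O)\big]=\mathbb E\big[(\mu(a)-\tfrac12)z\big]+\mathbb E\big[(m_a-\mu(a))(\varphi(O_a)-z)\big].$$

By Cauchy–Schwarz, this differs from $\mathbb E[(\mu(a)-\frac12)s]$ by at most

$$\tfrac12\big(\mathbb E(z-s)^2\big)^{1/2}+\tau\big(\mathbb E[\theta_a(\varphi^2)-z^2]\big)^{1/2}.$$

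Apply (7), average over pairs, and use concavity of the square root. Together with (6), this proves (2).

**Step 4: The bound can be made arbitrarily small.** We show this using only witnesses of finite level (Appendix A.2). Consider the bounded functions of $\theta$

$$z^*=\operatorname{sgn}v,\qquad y^*=(\kappa|v|-1)_+^{1/2}.$$

Since there are no ties, the right side of (7) at $(z^*,y^*)$ equals $9(1-\kappa|v|)_+^2$ a.s. Its mean tends to zero as $\kappa\to\infty$. For fixed $\kappa$, the mean of the right side of (7) is continuous in $(z,y)\in L^4\times L^4$, because $v$ is bounded. It remains to approximate $z^*$ and $y^*$ in $L^4$.

Suppose first that $\tau=0$ and the model is profile-complete. Let $\eta(\theta)\in L^{4/3}$ annihilate $\theta_a(E)$ for every cell $E$ of every $\mathcal E_r$. Then $\mathbb E[\eta(\theta)\mid O_a]=0$, and so $\eta=0$. By Hahn–Banach, the functions $\theta_a(\varphi)$ with $\varphi$ of finite level are dense in $L^4(\sigma(\theta))$, as required.

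Suppose instead that $\theta$ is a function of $O_a$. Then $z^*=\varphi^*(O_a)$ and $y^*=\psi^*(O_a)$ for bounded $\varphi^*,\psi^*$. Approximate these in $L^4$ by functions $\varphi,\psi$ of finite level. Conditional expectation given $T$ is a contraction, so $z\to z^*$ and $y\to y^*$ in $L^4$. In addition,

$$\mathbb E[\theta_a(\varphi^2)-z^2]=\mathbb E(\varphi(O_a)-z)^2\to0.$$

Thus both terms in (2) can be made arbitrarily small. The final assertion follows because $\tilde G$, $D$ and $V$ depend only on $\mathsf P_4$. □

#### A.4.3 PROOF OF THEOREM 3

**Lemma 2.** *Let $L\ge4$. At each level and for all unit vectors $u,u'\in\mathbb R^{d^2}$,*

$$\operatorname{Var}(u^\top\hat Hu')\le\frac{u^\top Hu+u'^\top Hu'+96L^{-2}}{n}.\tag{8}$$

*Moreover, $H\preceq2\hat H+\lambda\,\mathrm{Id}$ with probability at least $1-\beta$.*

*Proof.* Put $k_u(o,o')=u^\top(\Phi(o)\otimes\Phi(o'))$. Then $|k_u|\le1$, and its mean given $T$ at two distinct exposures is $\ell_u=u^\top(x\otimes x)$. The contribution $Z$ of one subject to $u^\top\hat Hu'$ is the average of $k_u(O_{i_1},O_{i_2})\,k_{u'}(O_{i_3},O_{i_4})$ over ordered tuples of distinct indices.

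Expand $Z^2$ as an average over pairs of tuples. If two tuples share at most one index, each contains a factor whose indices occur nowhere else in the product. The conditional mean of the product is then at most $\max(\ell_u^2,\ell_{u'}^2)$ in absolute value. The fraction of pairs that share two or more indices is at most

$$\binom42\frac{4\cdot3}{L(L-1)}\le\frac{96}{L^2},$$

and each of these products is at most $1$ in absolute value. Hence $\mathbb E[Z^2\mid T]\le\ell_u^2+\ell_{u'}^2+96L^{-2}$. Since $\mathbb E\ell_u^2=u^\top Hu$ and subjects are independent, (8) follows.

Let $h_i\ge0$ be the eigenvalues of $H$, and put $E=(H+\lambda\,\mathrm{Id})^{-1/2}(\hat H-H)(H+\lambda\,\mathrm{Id})^{-1/2}$. Applying (8) in an eigenbasis of $H$ gives

$$\mathbb E\|E\|_F^2\le\sum_{i,i'}\frac{h_i+h_{i'}+96L^{-2}}{n(h_i+\lambda)(h_{i'}+\lambda)}\le d^4\Big(\frac2{n\lambda}+\frac{96}{nL^2\lambda^2}\Big)\le\frac\beta4.$$

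By Markov's inequality, $\|E\|_F\le1/2$ with probability at least $1-\beta$. On this event $\hat H-H\succeq-\frac12(H+\lambda\,\mathrm{Id})$, which is the claim. □

*Part (i).* The estimators $\hat\nu$ and $\hat\Sigma$ are means of $n$ independent vectors of norm at most one. Each is therefore within $(n\beta)^{-1/2}$ of its mean with probability at least $1-\beta$. By a union bound, these two events and the event of Lemma 2 hold at all levels with probability at least $1-\sum_{r\ge1}\alpha2^{-r}=1-\alpha$. In that case, for all witnesses simultaneously, (3) is at least

$$|g_\omega^\top\hat\nu-\tilde G(\omega)|+\tfrac12\sqrt{D(\omega)}+\tau\sqrt{V(\omega)}.$$

By (2), $G(f)\in I$.

*Part (ii).* For a fixed witness, (3) converges in probability to $\frac12\sqrt{2D(\omega)}+\tau\sqrt{V(\omega)}$. Step 4 of Appendix A.4.2 makes this limit arbitrarily small with witnesses of finite level. The claim follows from $I\subseteq I_{r,\omega}$.

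*Part (iii).* Let $\theta^1,\dots,\theta^P$ be the profiles of positive probability. Profile-completeness says that, for each $a$, the measures $\theta_a^1,\dots,\theta_a^P$ are linearly independent. The linear relations among their restrictions to $\mathcal E_r$ form a decreasing sequence of subspaces of $\mathbb R^P$ with trivial intersection. Hence the restrictions are linearly independent at some finite level $r$, for all $a$.

At this level, $z_{ab}$ and $y_{ab}$ can be given arbitrary values on the $P$ profiles. Choose $\kappa$ so that $\kappa|v_{ab}|\ge1$ on all of them, and take $z_{ab}=z^*_{ab}$ and $y_{ab}=y^*_{ab}$. This witness has $D(\omega)=0$.

It follows that $N_\omega$ is a nonnegative combination of matrices $uu^\top$ with $\|u\|=1$ and $u^\top Hu=0$. By (8),

$$\mathbb E|\operatorname{tr}N_\omega\hat H|\le\frac{\sqrt{96}\,\operatorname{tr}N_\omega}{L\sqrt n}.$$

Also $\lambda=O(n^{-1}+L^{-1}n^{-1/2})$, since the level is fixed. Substituting into (3) and using Jensen's inequality proves the bound.

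*Part (iv).* Take the base model of Appendix A.3 and $f(s)=s$. Suppose that another model in $\mathcal M_0$ has gain $G'$, and that the two laws of the full sample are at total variation distance $\varepsilon$. Under the base model, an honest interval contains both $1/8$ and $G'$ with probability at least $1-2\alpha-\varepsilon$. Hence

$$\mathbb E|J|\ge(1-2\alpha-\varepsilon)\,|G'-\tfrac18|.\tag{9}$$

We apply this to three alternatives.

**Splitting the types.** Let $\xi$ be an independent uniform sign, let $0<h<1/4$, and put

$$p=p_0+h\xi,\qquad m=p_0+\xi/8-2h(p_0-\tfrac12).$$

Both lie in $[0,1]$ and have mean $1/2$. Their covariance is $(1-2h)/16+h/8=1/16$. So the population law is exactly that of the base model, while (4) gives $G'=1/8-h/4$.

After flipping $S$ when $A=0$, a subject's data consist of $L$ draws from $\mathrm{Ber}(p)$ and independent treatment labels. Revealing $p_0$ can only increase the divergence between the two models. Put $\gamma=h^2/(p_0(1-p_0))=16h^2/3$. The $\chi^2$-divergence of the full sample then satisfies

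$$1+\chi^2\le\Big(\frac{(1+\gamma)^L+(1-\gamma)^L}2\Big)^n\le\cosh(L\gamma)^n\le e^{nL^2\gamma^2/2}.$$

Take $h=c\,n^{-1/4}L^{-1/2}$, with $c>0$ small and depending only on $\alpha$. Then $\varepsilon\le\frac12\sqrt{\chi^2}\le(1-2\alpha)/2$, and (9) gives a lower bound of order $n^{-1/4}L^{-1/2}$.

**Changing the outcome.** Put $p=p_0$ and $m=p_0-h(p_0-1/2)$, so that $G'=1/8-h/8$. The cohort law is unchanged. The eight cell probabilities of $(A,S,Y)$ are positive under the base model and move by $O(h)$. Thus $1+\chi^2\le e^{O(nh^2)}$. Taking $h=c\,n^{-1/2}$ with $c$ small gives a lower bound of order $n^{-1/2}$. The larger of the two lower bounds is at least half their sum, which proves the first claim.

**Matching three moments.** Put $m=p=1/2+\xi\zeta$, where $\zeta$ is independent of $\xi$ and equals $1/2$ with probability $1/5$ and $1/8$ otherwise. Then $p$ has mean $1/2$, variance $1/16$ and third central moment zero, as in the base model. For $L\le3$ the two samples have the same law, so $\varepsilon=0$. By (4), $G'=\frac12\mathbb E\zeta=1/10$, and (9) gives $\mathbb E|J|\ge(1-2\alpha)/40$. □
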